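# Interactive Goal Programming: The Trade-off between Rounds and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Goal Programming problems with $m$ goals, a compact convex set of decisions, and an arbitrary monotone norm aggregating the deviations. An analyst knows the decisions and the goals, a decision maker knows the norm, and the two exchange messages during $r$ rounds.

For $r\le\sqrt m$, the best approximation factor they can guarantee is shown to be $m^{1/2+o(1)}/r$. The lower bound holds for all randomized methods with unlimited local computation and messages of up to $2^{m^{o(1)}}$ bits. It is matched by weighted least squares with messages of polynomial length. Hence no such method improves on the $\sqrt m$ iterations of Interior-Point methods by a power of $m$, even if a constant-factor approximation suffices.

For messages of polynomial length and norms with a (sufficiently larger) polynomial number of linear pieces, the best factor is $\sqrt m/r^{3/2}$ for $r\le m^{1/3}$, up to logarithmic factors. Here the lower bound is proved on linear goal programs of polynomial size.

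**Keywords:** Goal Programming, Interactive methods, Monotone norms, Interior point methods, Communication complexity.

## 1 Introduction

### 1.1 Interactive Goal Programming

In the Generalized Goal Programming model of Carrizosa and Fliege [6], a decision $x$ is chosen from a convex set $K$. Goal $j$ is given by a matrix $C_j$, a convex target set $S_j$ and a norm $\gamma_j$, and it is missed by the amount

$$d_j(x)=\inf_{s\in S_j}\gamma_j(C_j^\top x-s).$$

With $d=(d_1,\dots,d_m)$, the problem is

$$v=\min_{x\in K}\gamma(d(x)),\tag{P}$$

where $\gamma$ is a norm on $\mathbb R^m$ which is nondecreasing on $\mathbb R^m_+$.

We take $K$ nonempty and compact. Only the values of $\gamma$ on $\mathbb R^m_+$ matter, so we may assume that $\gamma$ is invariant under sign changes of the coordinates. Deviations are measured in units for which $\gamma(e_j)=1$. Then $\|\cdot\|_\infty\le\gamma\le\|\cdot\|_1$. The set

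$$D=\{z\in\mathbb R^m\mid z\ge d(x)\text{ for some }x\in K\}$$

is closed and convex, and $v=\min_{z\in D}\gamma(z)$.

The data of (P) come from two sources. The pair $(K,d)$ describes what can be achieved, and belongs to an *analyst*. The norm $\gamma$ describes what is preferred, and belongs to a *decision maker*. A general-purpose method alternates between the two. We ask how often it must do so.

### 1.2 Examples

**Weighted Goal Programming**

In the classical interactive procedures [8, 11], the decision maker supplies weights and the analyst minimizes the corresponding weighted sum. Price-directive decomposition has the same form, see e. g. [13].

**Least squares**

The decision maker may instead supply a reference point and a quadratic form, to be minimized over $D$. For Chebyshev problems, reweighted least squares reaches a constant factor after a number of steps of the order of the cube root of the dimension, up to logarithms [7, 9, 14].

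**Interior-Point methods**

The method of [6, Section 5] uses one self-concordant barrier for the unit ball of the norm and another for the feasible set. A Newton step needs from the decision maker only a gradient and a Hessian. With the universal barriers of [20] in the space of deviations, the number of steps is $O(\sqrt m)$ times a logarithm.

These examples leave much room. Monotonicity is a strong assumption, a rough solution often suffices, and the parties could exchange far richer objects than Hessians.

Earlier lower bounds do not exclude large savings of this kind. Those in [12, 23, 24] count bits rather than rounds. Arjevani and Shamir [1] bound the number of rounds under a structural assumption on the iterates. They remove the assumption for one round, and ask for assumption-free bounds for several. The round bounds in [2, 16] need no such assumption, but concern exact problems in the plane. Those in [5, 19] concern local oracles and additive errors. Closest to our question is [3], where it is shown that a maximum of additive set functions cannot be described by one short message within a factor much below $\sqrt m$.

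Our purpose is to find the best factor for every number of rounds. Section 2 defines interactive methods, states the results, and gives a reduction from pointer chasing. Section 3 contains the main construction, a family of sets whose intersections reveal which of two conflicting computations is wrong. The lower bounds are derived in Section 4. In Section 5, known algorithms are adapted to match them.

## 2 Interactive Methods and their Guarantees

**Definition 1** *An* interactive method *with $r$ rounds and message length $L$ proceeds as follows. In each round the analyst sends $L$ bits, and the decision maker replies with $L$ bits. A message is an arbitrary function of the sender's data, the earlier messages, and a shared random string. At the end the analyst selects $x\in K$. The method has* factor $\alpha\ge1$ *on a class of instances if, for each of them, $\gamma(d(x))\le\alpha v$ with probability at least $2/3$.*

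Our main result is the following.

**Theorem 1**

1. *For all $m,r\ge1$ there is a deterministic method with $r$ rounds and message length $O(m(r+\log m))$ which has factor $1+6\sqrt m/r$ on all instances with $m$ goals.*

2. *For every $\eta>0$ there are $\delta>0$ and $m_0$ such that, for $m\ge m_0$ and $r\ge1$, the factor $\alpha$ of any method with $r$ rounds and message length at most $2^{m^\delta}$ satisfies*
$$\alpha\ge\frac{m^{1/2-\eta}}{r}.$$
*This holds already on instances in which $K\subseteq\mathbb R^m$ is a $0/1$ polytope, $d(x)=x$ on $K$, and $\gamma(z)=\max_{G\in\mathcal G}\sum_{j\in G}|z_j|$ for a family $\mathcal G$ of groups of goals.*

Thus, with messages of any polynomial length $L\ge m^2$, every fixed factor $\alpha>1$ takes $m^{1/2+o(1)}$ rounds. At the other end, $m^{o(1)}$ rounds give essentially the same factor as one.

The instances in Part 2 have superpolynomial size. For norms with short descriptions the answer changes. We say that $\gamma$ has $N$ *pieces* if $\gamma(z)=\max_{i\le N}a_i^\top z$ on $\mathbb R^m_+$, where the $a_i$ are nonnegative and include $e_1,\dots,e_m$.

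**Theorem 2** *Let $1\le r\le m^{1/3}$ and $m\ge2$.*

1. *There is a deterministic method with $r$ rounds and message length $O(m^2\log m)$ which has factor $26\log_2(9N)\sqrt m/r^{3/2}$ on all instances whose norm has at most $N$ pieces.*

2. *For every $A\ge2$ there is $C_A>0$ such that, for $m$ large enough, the factor $\alpha$ of any method with $r$ rounds and message length at most $m^A$ satisfies*
$$\alpha\ge C_A\,\frac{\sqrt m}{r^{3/2}(\log m)^{5/2}}.$$
*This holds already on linear goal programs of size $m^{O(A)}$ whose norm has at most $m^{A+3}$ pieces.*

Both lower bounds start from *pointer chasing*. Let $T$ be even, let $V=\{0,1\}^\lambda$, and let $f_1,\dots,f_T:V\to V$ be given tables. The analyst holds $f_t$ for odd $t$, and the decision maker holds $f_t$ for even $t$.

A *path* is a sequence $\omega=(\omega_0,\dots,\omega_T)$ in $V$ with $\omega_0=0$. It *obeys* step $t$ if $\omega_t=f_t(\omega_{t-1})$. The *true path* $\pi$ obeys all steps, and the *answer* is the first bit of $\pi_T$.

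The next lemma is a version of the bound of Nisan and Wigderson [22]. We include the short proof.

**Lemma 3** *Let the tables be independent and uniformly random. Let $M_1,\dots,M_T$ be messages of $L$ bits, where $M_t$ is a function of the earlier messages and of the tables of the party not holding $f_t$. Then any function of the messages equals the answer with probability at most*

$$\tfrac12+\sqrt{T^3(L+\lambda)2^{-\lambda}}.$$

**Proof:** Put $Z_t=(M_1,\dots,M_t,\pi_1,\dots,\pi_{t-1})$. Let $\Delta_t$ be the expected total variation distance between the law of $\pi_t$ given $Z_t$ and the uniform law. Since $M_1$ is independent of $f_1$, we have $\Delta_1=0$.

Each event $\{Z_t=z\}$ is the conjunction of a condition on the odd tables and a condition on the even tables. Hence the data of the two parties are independent given $Z_t$. Given $Z_t$, both $\pi_t$ and $M_{t+1}$ are functions of the data of the holder of $f_t$. Therefore $f_{t+1}$ has the same law given $Z_{t+1}$ as given $Z_t$.

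Let $\rho(z,s)\in[0,1]$ be the distance from the uniform law of the law of $f_{t+1}(s)$ given $Z_t=z$. Then

$$\Delta_{t+1}=\mathbb E\,\rho(Z_t,\pi_t)\le\Delta_t+2^{-\lambda}\sum_{s\in V}\mathbb E\,\rho(Z_t,s)\le\Delta_t+\Big(2^{-\lambda}\sum_{s\in V}I(f_{t+1}(s);Z_t)\Big)^{1/2}.$$

Here $I$ is mutual information in bits, and the last step uses the inequalities of Pinsker and Jensen. The entries of $f_{t+1}$ are independent, so the last sum is at most the entropy of $Z_t$, hence at most $T(L+\lambda)$. Summing over $t$ bounds $\Delta_T$, and the claim follows. □

**Lemma 4** *Suppose that the odd tables determine $(K,d)$ with $d(K)\subseteq[0,1]^m$, and the even tables determine $\gamma$. Suppose further that, for some $v_0\ge1$ and $v_1$,*

$$v\le v_0\ \text{ if the answer is }0,\qquad v\ge v_1\ \text{ if the answer is }1.$$

*Let $T\ge2r+3$, $L\ge m^2$ and $49\,T^3(L+\lambda)\le2^\lambda$. Then the factor of any method with $r$ rounds and message length $L$ on these instances is at least $v_1/(2v_0)$.*

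**Proof:** Assume the factor is $\alpha<v_1/(2v_0)$. Run the method, and add one round. In it the analyst sends the vector $z$ obtained by rounding $d(x)$ up to multiples of $1/m$. The decision maker replies $1$ if $\gamma(z)\ge v_1$, and $0$ otherwise.

If the answer is $1$, the reply is correct by monotonicity. If it is $0$, then with probability at least $2/3$,

$$\gamma(z)\le\alpha v_0+1\le2\alpha v_0<v_1.$$

Fix the random string so that the reply is correct for at least $2/3$ of all tables. Insert an empty first message from the decision maker. This gives $2r+3\le T$ messages in the order required by Lemma 3. That lemma bounds the success probability by $1/2+1/7<2/3$, a contradiction. □

## 3 Conflicting Paths and their Set Systems

Two paths with different endpoints have a step which they enter in the same state and leave in different states. At most one of them obeys that step. We now encode paths as sets, in such a way that the size of an intersection tells whether one such step is odd or even. The point is to use a ground set of size only slightly above $T^2$.

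The step is located by repeated subdivision, as in refereed games [10]. Strings are compared through graphs of polynomials, as in [17]. We identify a bit string of length at most $k$ with the polynomial over $\mathbb F_2$ having these coefficients. Two different strings of the same length then agree at fewer than $k$ points of any field of characteristic two.

Let $b,Q\ge2$ be powers of two, let $c,g\ge1$ be integers, and put

$$h=cg,\qquad q=b^c,\qquad T=b^h=q^g,\qquad k=hb\lambda.$$

Consider the tree of depth $h$ with root $[0,T]$, in which each interval is split into $b$ consecutive children of equal length. The leaf $[t-1,t]$ is identified with step $t$.

Each node $u$ has a set $J(u)$ of *checkpoints*. For the root it is $\{0\}$. If the children $u_1,\dots,u_b$ of $u$ have left endpoints $l_1<\dots<l_b$, then

$$J(u_i)=J(u)\cup\{l_1,\dots,l_i\}.$$

Thus $J(u)$ contains the left endpoint of $u$, and $|J(u)|\le hb$.

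**Definition 2** *The* key *of a path $\omega$ at $u$ is the string $(\omega_l)_{l\in J(u)}$, of length at most $k$. Its polynomial is denoted by $P_{u,\omega}$. The* output *of $\omega$ at $u$ is its state at the right endpoint of $u$.*

*For a pair of paths, $u$ is* matched *if the two keys at $u$ are equal. It is* disputed *if the two outputs differ at $u$ and at every ancestor of $u$.*

Checkpoint sets grow along branches. Hence all descendants of an unmatched node are unmatched.

**Property 5** *Let $\omega,\omega'$ be paths with $\omega_T\ne\omega'_T$. Exactly one leaf $t^*$, called the* critical step*, is both matched and disputed. It satisfies*

$$\omega_{t^*-1}=\omega'_{t^*-1},\qquad\omega_{t^*}\ne\omega'_{t^*}.\tag{1}$$

*All other disputed leaves lie in the subtrees of at most $hb$ unmatched nodes.*

**Proof:** The root is matched and disputed. Let $u$ be a matched and disputed inner node. The outputs differ at its last child, so there is a first child $u_i$ at which they differ.

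The children before $u_i$ are not disputed. The child $u_i$ is disputed. It is also matched, since its new checkpoints are the right endpoints of $u_1,\dots,u_{i-1}$. The later children are unmatched, since the right endpoint of $u_i$ is one of their checkpoints.

Hence the matched and disputed nodes form one branch, which ends in a leaf satisfying (1). Any other disputed leaf lies in the subtree of a later sibling of a node of this branch. □

There may still be almost $T$ disputed leaves. We attach tags to the leaves which tell the two paths apart at nearly all of them.

Call a node *marked* if its depth is a multiple of $c$. A marked inner node $u$ has $q$ marked successors $c$ levels below. Label them by the elements of $\mathbb F_q$. A path $\omega$ assigns the symbol $P_{u,\omega}(\xi)\in\mathbb F_q$ to the successor labelled $\xi$. The *tag* $\tau_t(\omega)\in\mathbb F_q^g$ of a leaf $t$ lists the $g$ symbols along its branch. There are $q^g=T$ possible tags.

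**Property 6** *The subtree of an unmatched node contains at most $b^{c-1}k^g$ leaves $t$ with $\tau_t(\omega)=\tau_t(\omega')$.*

**Proof:** At the first marked depth that it meets, the subtree has at most $b^{c-1}$ nodes. At an unmatched marked inner node the two polynomials differ, so fewer than $k$ successors receive equal symbols. These successors are again unmatched. A leaf is reached after at most $g$ such descents. □

We can now define the sets. The ground set $E$ consists of all tuples

$$\big(t,\ \tau,\ \xi,\ \zeta,\ (i_0,\beta_0),\dots,(i_h,\beta_h)\big),$$

where $t$ is an **even** step, $\tau\in\mathbb F_q^g$, $\xi,\zeta\in\mathbb F_Q$, $i_s\in\{1,\dots,\lambda\}$ and $\beta_s\in\{0,1\}$. Therefore

$$|E|\le T^2Q^2(2\lambda)^{h+1}.\tag{2}$$

Let $o_{t,s}(\omega)$ be the output of $\omega$ at the node of depth $s$ on the branch of $t$. The set $X(\omega)\subseteq E$ consists of the tuples with

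$$\tau=\tau_t(\omega),\qquad\zeta=P_{t,\omega}(\xi),\qquad\beta_s=\text{bit }i_s\text{ of }o_{t,s}(\omega)\quad(s=0,\dots,h).$$

The set $Y(\omega)$ is defined in the same way, except that every $\beta_s$ is the complement of the indicated bit.

**Lemma 7** *Let $\omega_T\ne\omega'_T$, and let $t^*$ be the critical step.*

1. *If $t^*$ is even, then $|X(\omega)\cap Y(\omega')|\ge Q$.*
2. *If $t^*$ is odd, then $|X(\omega)\cap Y(\omega')|\le F:=h\,b^c\,k^{g+1}\lambda^{h+1}$.*

**Proof:** Let $n_t$ be the number of $\xi\in\mathbb F_Q$ with $P_{t,\omega}(\xi)=P_{t,\omega'}(\xi)$, and let $\operatorname{dist}$ denote the Hamming distance. Counting tuples gives

$$|X(\omega)\cap Y(\omega')|=\sum_{\substack{t\text{ even}\\ \tau_t(\omega)=\tau_t(\omega')}}n_t\prod_{s=0}^h\operatorname{dist}\big(o_{t,s}(\omega),o_{t,s}(\omega')\big).$$

The product lies in $[1,\lambda^{h+1}]$ if $t$ is disputed, and vanishes otherwise.

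The critical leaf and all its ancestors are matched. Hence its two tags agree and $n_{t^*}=Q$. This proves Part 1.

If $t^*$ is odd, it does not occur in the sum. By Properties 5 and 6, at most $hb\cdot b^{c-1}k^g$ terms are then nonzero. Each belongs to an unmatched leaf, for which $n_t<k$. This proves Part 2. □

## 4 Lower Bounds on the Approximation Factor

**Proof of Theorem 1, Part 2:** Since $\alpha\ge1$, we may assume $r\le m^{1/2-\eta}$. All estimates below hold once $m$ is large in terms of $\eta$.

*Parameters.* Fix an integer $c\ge2$ with $(4c+5)/(2c^2)<\eta$. Let $b$ be the largest power of two not exceeding $m^{1/(2c^2)}$. Let $g\ge1$ be minimal with $T:=b^{cg}\ge2r+3$. Since $b^{c^2}\ge2^{-c^2}\sqrt m\ge2r+3$, we have

$$g\le c,\qquad h\le c^2,\qquad T\le\min\{\sqrt m,\ 5rb^c\}.$$

Put $\lambda=\lfloor\frac12b^{1/(c^2+1)}\rfloor$. Then $(2\lambda)^{h+1}\le b$, $h\le b$ and $k\le b^2$, so that

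$$F\le b\cdot b^c\cdot b^{2c+2}\cdot b=b^{3c+4}.$$

Let $Q$ be the largest power of two with $T^2Q^2b\le m$. Then

$$Q\ge\frac{\sqrt m}{10\,r\,b^{c+1}}\ge2.$$

By (2), we may regard $E$ as a subset of $\{1,\dots,m\}$.

*The instance.* Let $\mathcal A$ be the set of paths which obey all odd steps and end in a state with first bit $0$. It is nonempty because $T$ is even. Let $\mathcal B$ be the set of paths which obey all even steps and end in a state with first bit $1$.

The analyst takes

$$K=\operatorname{conv}\{\mathbf 1_{X(\omega)}\mid\omega\in\mathcal A\},$$

with the coordinates as criteria and all targets equal to $\{0\}$. Thus $d(x)=x$ on $K$. The decision maker takes

$$\gamma(z)=\max_{G\in\mathcal G}\sum_{j\in G}|z_j|,$$

where $\mathcal G$ consists of all singletons and the sets $Y(\omega')$ with $\omega'\in\mathcal B$. This is a monotone norm with $\gamma(e_j)=1$. Each party has used only its own tables.

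*The gap.* A path in $\mathcal A$ and a path in $\mathcal B$ always have different endpoints. By (1), they cannot both obey their critical step.

If the answer is $0$, then $\pi\in\mathcal A$. For $\omega'\in\mathcal B$, both $\pi$ and $\omega'$ obey all even steps, so their critical step is odd. Lemma 7 gives $v\le\gamma(\mathbf 1_{X(\pi)})\le F$.

If the answer is $1$, then $\pi\in\mathcal B$. For $\omega\in\mathcal A$, both $\omega$ and $\pi$ obey all odd steps, so their critical step is even. By Lemma 7, the linear inequality $\sum_{j\in Y(\pi)}x_j\ge Q$ holds at every vertex of $K$, and hence on $K$. Therefore $v\ge Q$.

*Conclusion.* Let $\delta=1/(4c^2(c^2+1))$ and $L=\lfloor2^{m^\delta}\rfloor$. Since $\lambda$ is of order $m^{2\delta}$, the assumptions of Lemma 4 hold. It yields

$$\alpha\ge\frac Q{2F}\ge\frac{\sqrt m}{20\,r\,b^{4c+5}}\ge\frac{m^{1/2-\eta}}r.\qquad\square$$

For Theorem 2 the tree is not needed, since each group will test a single step.

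**Proof of Theorem 2, Part 2:** Put $T=2r+4\le6r$ and $\lambda=\lceil(A+2)\log_2m\rceil$. Let $Q$ be the largest power of two with $TQ^2\lambda\le m$. For large $m$ we have $Q\ge2$. Write $P_s$ for the polynomial of a state $s\in V$.

The analyst builds a network with layers $0,\dots,T$, each a copy of $V$. At an odd step $t$ it has the arcs $(s,f_t(s))$. At an even step it has all arcs $(s,s')$. Let $K$ be the polytope of unit flows from state $0$ of the first layer to the states of the last layer with first bit $0$.

The goals are the tuples $(t,\xi,\zeta,i,\beta)$ with $t$ even, $\xi,\zeta\in\mathbb F_Q$, $1\le i\le\lambda$ and $\beta\in\{0,1\}$. There are at most $m$ of them, and we add goals with zero deviation to reach $m$. The criterion of such a tuple is the total flow on those arcs $(s,s')$ of step $t$ for which $P_s(\xi)=\zeta$ and $s'_i=\beta$. Its target is $\{0\}$, so its deviation is this flow, which lies in $[0,1]$.

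The decision maker uses the norm given by the singletons and the groups

$$G_{t,s}=\{(t,\xi,P_s(\xi),i,1-f_t(s)_i)\mid\xi\in\mathbb F_Q,\ 1\le i\le\lambda\}\qquad(t\text{ even},\ s\in V).$$

For large $m$ it has at most $m^{A+3}$ pieces, and the whole problem is a linear program of size $m^{O(A)}$.

For the unit flow along a path $\omega$, the sum of the deviations in $G_{t,s}$ equals

$$|\{\xi\mid P_{\omega_{t-1}}(\xi)=P_s(\xi)\}|\cdot\operatorname{dist}(\omega_t,f_t(s)).\tag{3}$$

If the answer is $0$, the true path is feasible. For it, (3) vanishes when $s=\pi_{t-1}$ and is at most $\lambda^2$ otherwise. Hence $v\le\lambda^2$.

If the answer is $1$, every feasible path leaves $\pi$, and first does so at an even step $t$. For this $t$ and $s=\pi_{t-1}$, the value (3) is at least $Q$. Every flow is a convex combination of paths. So, for every $x\in K$, the sums over the $T/2$ groups $G_{t,\pi_{t-1}}$ add up to at least $Q$. Hence $v\ge2Q/T$.

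Since $T^3\le216m$, Lemma 4 applies with $L=\lfloor m^A\rfloor$ for large $m$. It gives

$$\alpha\ge\frac Q{T\lambda^2}\ge\frac{\sqrt m}{2\,T^{3/2}\lambda^{5/2}}.\qquad\square$$

## 5 Attaining the Bounds

In both methods below, the analyst only solves least squares problems over $D$, apart from an initial scaling. A point $z\in D$ yields a decision $x$ with $d(x)\le z$, so it suffices to find $z\in D$ with small $\gamma(z)$. If $0\in D$, the analyst solves (P) alone, and we exclude this case.

The first method combines an ellipsoidal approximation of $\gamma$ with Moreau smoothing and acceleration. The last two were suggested for distributed problems in [1].

We use the following result, see [4, Theorem 10.34]. Let $\varphi$ be convex with $\kappa$-Lipschitz gradient for a Euclidean norm $|\cdot|$. Let $\hat z$ minimize $\varphi$ over a closed convex set $D$, and let $\Pi_D$ be the projection onto $D$. For certain fixed numbers $\theta_i\in[0,1)$, the iteration

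$$y_0=z_0=0,\qquad z_{i+1}=\Pi_D\big(y_i-\nabla\varphi(y_i)/\kappa\big),\qquad y_{i+1}=z_{i+1}+\theta_i(z_{i+1}-z_i)\tag{4}$$

satisfies $\varphi(z_i)-\varphi(\hat z)\le2\kappa|\hat z|^2/(i+1)^2$ for $i\ge1$.

**Proof of Theorem 1, Part 1:** The ellipsoid of least volume containing the unit ball of $\gamma$ is unique, hence invariant under sign changes. By John's theorem [15], it defines a diagonal Euclidean norm within a factor $\sqrt m$ of $\gamma$. Round its weights down to powers of two. We obtain $|z|=(\sum_jw_j^2z_j^2)^{1/2}$ with

$$|z|\le\gamma(z)\le2\sqrt m\,|z|,\qquad\frac1{2\sqrt m}\le w_j\le1.\tag{5}$$

The decision maker sends $w$ in the first round. The analyst rescales $D$ so that $|\Pi_D(0)|=1$. Then $v\ge1$. If $r=1$, the point $\Pi_D(0)$ has factor $2\sqrt m$.

Let $r\ge2$, put $\kappa=r\sqrt{m/2}\ge1$, and define

$$\varphi(z)=\min_y\Big\{\tfrac12\gamma(y)^2+\tfrac\kappa2|z-y|^2\Big\}.$$

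The minimizer $p(z)$ is nonexpansive in $z$, and $\nabla\varphi(z)=\kappa(z-p(z))$ is $\kappa$-Lipschitz. Thus one step of (4) takes one round: the analyst sends $y_i$, receives $p(y_i)$, and projects it onto $D$.

By (5), the triangle inequality and the Cauchy–Schwarz inequality,

$$\gamma(z)^2\le(1+4m/\kappa)\,2\varphi(z),\qquad|z|^2\le(1+1/\kappa)\,2\varphi(z).$$

Since $2\varphi(\hat z)\le v^2$, the second bound gives $|\hat z|^2\le2v^2$. The first then gives

$$\gamma(z_{r-1})^2\le\Big(1+\frac{4m}\kappa\Big)\Big(1+\frac{8\kappa}{r^2}\Big)v^2=\Big(1+\frac{4\sqrt{2m}}r\Big)^2v^2.$$

It remains to round the messages. Transmit each vector with error at most $\epsilon=3^{-r}/(2r)$ in $|\cdot|$. Let $\epsilon_i$ be the largest resulting error in $z_0,\dots,z_i$. Since $p$ and $\Pi_D$ are nonexpansive, $\epsilon_{i+1}\le3\epsilon_i+2\epsilon$, whence $\epsilon_i\le3^i\epsilon$. The final point still lies in $D$. By (5), its norm changes by at most $\sqrt m/(3r)$, and $4\sqrt2+1/3<6$.

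Finally, $p(0)=0$ and $|\Pi_D(0)|=1$, so all iterates have length $O(3^r)$. Hence $O(r+\log m)$ bits per coordinate suffice. □

The second method is a width-reduction scheme in the manner of [7, 9]. As in [14], the initial weights are chosen so that the bound depends on the dimension, and only logarithmically on the number of pieces.

**Proof of Theorem 2, Part 1:** The case $r=1$ follows from Theorem 1. Let $n=r-1\ge1$. The analyst rescales $D$ so that $\min_{z\in D}\|z\|_\infty=1$. Then $1\le v\le m$.

The pieces $a_i$ lie in $[0,1]^m$ and span $\mathbb R^m$. By [15, 18], there is a probability vector $p$ with

$$(a_i^\top z)^2\le m\sum_lp_l(a_l^\top z)^2\qquad\text{for all }i\text{ and all }z\in\mathbb R^m.\tag{6}$$

The decision maker starts with the weights $w_i^1=p_i+1/N$, and will only increase them. Write

$$W_t=\sum_iw_i^t,\qquad\Phi_t(z)=\sum_iw_i^t(a_i^\top z)^2,$$

and let $z_t$ minimize $\Phi_t$ over $D$.

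For $t=1,\dots,n$, the decision maker sends an approximation of $\Phi_t$. The analyst returns a point $\tilde z_t\in D$ with $\|\tilde z_t-z_t\|_1\le1$. (The precision needed is checked below.) The decision maker picks $i_t$ with $a_{i_t}^\top\tilde z_t=\gamma(\tilde z_t)$ and sets

$$\mu_t=\frac1{W_t}\sum_iw_i^t\,a_i^\top\tilde z_t,\qquad\rho_t=\big\lceil\max\{\gamma(\tilde z_t),\,n\mu_t\}\big\rceil,$$

$$w_i^{t+1}=w_i^t\Big(1+\frac{a_i^\top\tilde z_t}{\rho_t}\Big)+\frac{\mathbf 1[i=i_t]}m.$$

The integer $\rho_t$ is included in the reply. After $n+1=r$ rounds, the analyst outputs the convex combination $\bar z$ of the $\tilde z_t$ with coefficients proportional to $1/\rho_t$.

We have $W_1=2$ and $W_{t+1}\le(1+1/n)W_t+1/m$. Hence $W_t\le3e<9$ and $\Phi_t(z_t)\le W_tv^2\le9v^2$ for $t\le n+1$. Since $1+s\ge2^s$ on $[0,1]$, comparing $w_i^{n+1}$ with $w_i^1$ gives

$$\sum_{t=1}^n\frac{a_i^\top\tilde z_t}{\rho_t}\le\log_2(9N)\qquad\text{for all }i.\tag{7}$$

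Optimality of $z_t$ gives $\Phi_t(z)\ge\Phi_t(z_t)+\Phi_t(z-z_t)$ for $z\in D$. With $a=a_{i_t}$ and (6), we get

$$\Phi_{t+1}(z_{t+1})-\Phi_t(z_t)\ge\frac{(a^\top(z_{t+1}-z_t))^2+(a^\top z_{t+1})^2}m\ge\frac{(a^\top z_t)^2}{2m}.$$

Therefore $\sum_t(a_{i_t}^\top z_t)^2\le18mv^2$. Moreover, $\mu_t\le(\Phi_t(z_t)/W_t)^{1/2}+1\le2v$, so $\rho_t\le a_{i_t}^\top z_t+4nv$. Since $n^3\le m$,

$$\Big(\sum_t\rho_t^2\Big)^{1/2}\le9\sqrt m\,v,\qquad\text{and hence}\qquad\sum_t\frac1{\rho_t}\ge\frac{n^{3/2}}{9\sqrt m\,v}.$$

Together with (7) and $n\ge r/2$, this gives $\gamma(\bar z)\le26\log_2(9N)\sqrt m\,v/r^{3/2}$.

As to precision, applying (6) to the pieces $e_j$ gives $\Phi_t(z)\ge\|z\|_1^2/m^3$. So $O(\log m)$ bits per matrix entry describe $\Phi_t$ up to relative error $\epsilon=m^{-5}/200$. The minimizer $z'$ of the rounded form satisfies

$$\Phi_t(z'-z_t)\le3\epsilon\,\Phi_t(z_t)\le27\epsilon m^2,$$

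and thus $\|z'-z_t\|_1\le1/2$. Rounding $z'$ up to multiples of $1/(2m)$ keeps it in $D$ and gives $\tilde z_t$. All transmitted numbers are bounded by a polynomial in $m$. □

### 5.1 Particular Cases

We return to methods of the kind listed in Section 1.2.

**Example 1** Let each party choose any barrier for its own set, and let them exchange derivatives of any fixed order at polynomially many points per iteration, with polynomially many bits of precision. This is an interactive method. By Theorem 1, it needs $m^{1/2-o(1)}/\alpha$ iterations to reach factor $\alpha$ in the worst case. The exponent $1/2$ obtained from [6, 20] is therefore optimal, whatever the barriers, step rules or starting points. □

**Example 2** Suppose that $(K,d)$ is known, and that $\gamma$ is accessed through an oracle returning its exact value and a subgradient at real points. The lower bound of Theorem 1 still holds, with $2^{m^\delta}/m^3$ parallel queries per round.

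Indeed, in its proof every group belongs to one fixed list of at most $2^m$ sets. For a query $z$, the analyst sends the ordering, with ties, of the numbers $\sum_{j\in G}|z_j|$ over this list. These orderings correspond to faces of an arrangement of $H\le4^m$ hyperplanes in $\mathbb R^m$. There are at most $(2H+1)^m$ faces, so $m^3$ bits suffice. The decision maker names the first maximizing group in $\mathcal G$. From it the analyst computes the exact value and a subgradient. □

**Example 3** In Weighted Goal Programming, the analyst minimizes $r$ weighted sums $y_t^\top d(x)$, and a convex combination of the minimizers $x_t$ is returned. The best factor of such procedures is of order $1+m/r$.

For the lower bound, cf. [13], let $K$ be the unit simplex, $d(x)=x$ and $\gamma=\|\cdot\|_\infty$. The minimizers may be vertices. A combination of $r$ vertices has norm at least $1/r$, while $v=1/m$.

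For the upper bound we use centers of gravity, as in [21]. Let $B_1$ be the nonnegative part of the dual unit ball of $\gamma$, and put $\theta=1+m/r$. Let $y_t$ be the centroid of $B_t$, let $z_t=d(x_t)$ and $\mu_t=y_t^\top z_t\le v$, and set

$$B_{t+1}=\{y\in B_t\mid y^\top z_t\ge\theta\mu_t\}.$$

We stop early if this set has volume zero. If $\mu_t=0$, then $z_t=0$ and we are done.

Let $S(s)$ be the fraction of $B_t$ on which $y^\top z_t\ge s\mu_t$. This function is log-concave, with $S(0)=1$ and $\int_0^\infty S=1$. Hence $\sigma=S(\theta)$ is at most $1/\theta$. If $\sigma>0$, then

$$1\ge\int_0^\theta\sigma^{s/\theta}\,ds=\frac{\theta(1-\sigma)}{\ln(1/\sigma)}.$$

It follows that $\sigma\le e^{1-\theta}$. So the last set occupies at most a fraction $e^{-m}$ of $B_1$.

Suppose that all convex combinations of the $z_t$ had norm above $2\theta v$. By the Minimax Theorem, some $y^*\in B_1$ would satisfy $(y^*)^\top z_t>2\theta v$ for all $t$. The last set would then contain $(y^*+B_1)/2$, a fraction $2^{-m}$ of $B_1$. This is impossible, so the factor $2(1+m/r)$ is attained.

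For $2\le\alpha\le\sqrt m$, least squares thus needs $O(\sqrt m/\alpha)$ rounds, whereas weighted sums need at least $m/\alpha$. □

## 6 Conclusions

For Goal Programming with an arbitrary monotone norm, the product of the number of rounds and the approximation factor is $m^{1/2+o(1)}$, for $r\le\sqrt m$ and message lengths between $m^2$ and $2^{m^{o(1)}}$. Weighted least squares attains this value, and no richer form of interaction in this range improves the exponent. For norms with polynomially many pieces, the corresponding law is $\sqrt m/r^{3/2}$, under the conditions of Theorem 2.

These bounds concern the exchange of information. They do not limit the running time of an algorithm which holds all the data. It remains open whether the factor $m^{o(1)}$ in Theorem 1 can be replaced by a power of $\log m$ when messages have polynomial length.
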